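\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Abf}{\mathbf A}
\newcommand{\abf}{\mathbf a}
\newcommand{\ebf}{\mathbf e}
\newcommand{\fbf}{\mathbf f}
\newcommand{\gbf}{\mathbf g}
\newcommand{\sbf}{\mathbf s}
\newcommand{\vbf}{\mathbf v}
\newcommand{\wbf}{\mathbf w}
\newcommand{\xbf}{\mathbf x}
\newcommand{\ybf}{\mathbf y}
\newcommand{\zbf}{\mathbf z}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Kbb}{\mathbb K}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Wcal}{\mathcal W}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

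\begin{document}

\title[Redundancy multiplies local sparsity]{Redundancy multiplies the recoverable local sparsity of fusion frame structured signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal is observed by several copies of a low quality sensor, each looking through one projection of a fusion frame. Aceska, Bouchot and Li showed that recovery is possible when every projection of the signal is sparse enough for one sensor to handle. We show that this limit can be multiplied by the redundancy of the frame.

Consider any fusion frame of coordinate subspaces with lower frame bound $C$, and any fixed sensor with the partial restricted isometry property of order $k$ and constant $\delta<1$. Assume that $C$ and $k$ exceed polylogarithmic thresholds. If the sensor inputs are modulated by random signs, then with high probability a joint $\ell^1$ minimization recovers, stably and robustly, all signals with up to $c_\delta Ck$ nonzero entries in each subspace. No logarithmic factor is lost, and a matching lower bound holds for every tight coordinate frame with equal, large ranks.
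\end{abstract}

\maketitle

\noindent{\bf Keywords} Compressed sensing; Fusion frame; Distributed sparsity; Null space property

\section{Problem statement}

Compressed sensing recovers a sparse vector $\xbf\in\Kbb^N$, where $\Kbb$ is $\Rbb$ or $\mathbb C$, from $m\ll N$ noisy measurements $\ybf=\Abf\xbf+\ebf$ by $\ell^1$ minimization. A good matrix $\Abf$ handles about $k\asymp m/\ln(N/m)$ nonzero entries. When the sensor is imposed by cost or by physics, this capacity is fixed, and the signal may be much denser.

Aceska, Bouchot and Li~\cite{ABL} proposed to use $n$ copies of the sensor, to feed them with the projections $P_1\xbf,\dots,P_n\xbf$ given by a fusion frame, and to fuse the $n$ local reconstructions. Their main result~\cite[Theorems 1.1 and 4.6]{ABL} assumes that $\Abf$ has restricted isometry constant $\delta_{2k}<4/\sqrt{41}$ on each subspace. For equal local sparsities $k$ and noise levels $\eta$, it gives
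\begin{equation}\label{eq:ABL}
\|\widehat\xbf-\xbf\|_2\lesssim_\delta\frac1C\left(\sum_{i=1}^n\frac{\sigma_k(P_i\xbf)_1}{\sqrt k}+n\eta\right).
\end{equation}
Here $C$ is the lower frame bound and $\sigma_k(\cdot)_1$ is the $\ell^1$ error of best $k$-term approximation. Exact recovery is thus guaranteed when every $P_i\xbf$ is $k$-sparse.

This requirement does not weaken as the subspaces overlap more. If each entry of $\xbf$ is seen by $C$ sensors, it uses up capacity in all $C$ of them. We ask whether the sensors can share that load, so that each tolerates about $Ck$ nonzero entries.

\subsection{Examples}
Both of the following situations are among the motivations of~\cite{ABL}.

\subsubsection{Overlapping beams}
A periodic scene is scanned by windows of $r$ pixels, each shifted by $r/C$ pixels from the previous one. Estimate~\eqref{eq:ABL} allows $k$ reflectors per window, however slow the scan is. Our result allows a number proportional to $Ck$.

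\subsubsection{Cheap devices in parallel}
One would like $n$ devices of capacity $k$ to act as one device of capacity $nk$. Splitting the coordinates into $n$ blocks achieves this only for signals spread evenly over the blocks. Our result, with $P_i=\mathbf I$ and $C=n$, achieves it up to a constant factor for all signals.

\subsection{Contributions}
We work with fusion frames of coordinate subspaces, the canonical projections of~\cite[Section 3]{ABL}, and make two changes to the scheme. First, the input of each sensor is modulated:
\begin{equation}\label{eq:model}
\ybf^{(i)}=\Abf\Xi_iP_i\xbf+\ebf^{(i)},\qquad\|\ebf^{(i)}\|_2\le\eta_i,\qquad1\le i\le n.
\end{equation}
Here $\Xi_i=\operatorname{diag}(\xi_{i1},\dots,\xi_{iN})$ has independent uniform signs, drawn once and for all. The modulation changes neither the frame operator nor the restricted isometry constants, and it can be realized with projections alone (Section~\ref{sec:proj}). Second, we require the local $\ell^1$ estimates to agree on the overlaps. That is, we solve
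\begin{equation}\label{eq:joint}
\tag{$\mathcal P_\Wcal$}
\min_{\zbf\in\Kbb^N}\ \sum_{i=1}^n\|P_i\zbf\|_1\quad\text{subject to}\quad\|\Abf\Xi_iP_i\zbf-\ybf^{(i)}\|_2\le\eta_i,\quad1\le i\le n.
\end{equation}
For equal local sparsities our result reads as follows.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there are constants $K$ and $\mathcal C$ with the following property. Let $\Wcal=(W_i,P_i)_{i=1}^n$ be a coordinate fusion frame for $\Kbb^N$ with lower frame bound $C$. Let $\Abf\in\Kbb^{m\times N}$ satisfy the partial RIP of order $k$ with constant $\delta$ with respect to $\Wcal$. Given $\varepsilon\in(0,1)$, put $L=\lceil\ln(nN/\varepsilon)\rceil$ and assume
\[
C\ge KL,\qquad k\ge KL^2.
\]
Then the following holds with probability at least $1-\varepsilon$. For all $\xbf\in\Kbb^N$, all data~\eqref{eq:model} with $\eta_i\le\eta$, and all integers $1\le h\le C/K$, every solution $\widehat\xbf$ of~\eqref{eq:joint} satisfies
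\begin{equation}\label{eq:main}
\max\left\{\|\widehat\xbf-\xbf\|_2,\ \frac{\|\widehat\xbf-\xbf\|_1}{\sqrt k}\right\}\le\frac{\mathcal C}{C}\left(\sum_{i=1}^n\frac{\sigma_{hk}(P_i\xbf)_1}{\sqrt k}+\sqrt h\,n\eta\right).
\end{equation}
In particular, every $\xbf$ with $\|P_i\xbf\|_0\le\lfloor C/K\rfloor k$ for all $i$ is recovered exactly from noiseless data.
\end{theorem}

The case $h=1$ is the estimate~\eqref{eq:ABL}, now for every $\delta<1$. The main gain is the range of $h$. Every sensor may be overloaded by a factor proportional to $C$, and may even see more nonzero entries than it has rows. Theorem~\ref{thm:l1} allows unequal local sparsities, and uses only the upper half of the partial RIP together with a lower bound on the column norms. Proposition~\ref{prop:lower} shows that a gain of order $C$ is the most one can guarantee.

Section~\ref{sec:tools} fixes the model and reviews related work. Section~\ref{sec:theory} states a joint null space property and derives the recovery theorems from it. That property is proved in Section~\ref{sec:proof}. Section~\ref{sec:examples} contains applications and lower bounds.

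\section{General tools and models}\label{sec:tools}

\subsection{Coordinate fusion frames}
Write $[N]=\{1,\dots,N\}$, and let $\Omega_1,\dots,\Omega_n$ be subsets covering $[N]$. Let $W_i$ be the space of vectors supported on $\Omega_i$, and $P_i$ the orthogonal projection onto $W_i$. Put
\[
I_j=\{i:j\in\Omega_i\},\qquad M_j=|I_j|,\qquad C=\min_jM_j.
\]
The frame operator $\sum_iP_i$ is diagonal with entries $M_j$. Hence $\Wcal=(W_i,P_i)_{i=1}^n$ is a fusion frame~\cite{CK} with lower frame bound $C\le n$. We call it a \emph{coordinate fusion frame}. The objective of~\eqref{eq:joint} is the norm
\[
\|\vbf\|_\Wcal:=\sum_i\|P_i\vbf\|_1=\sum_jM_j|v_j|\ \ge\ C\|\vbf\|_1 .
\]
We write $\vbf_T$ for the restriction of $\vbf$ to $T$, and $\abf_1,\dots,\abf_N$ for the columns of $\Abf$. Inner products are linear in the first argument.

\subsection{Partial properties}
Let $\sbf=(s_1,\dots,s_n)$ be positive integers and $s=\sum_is_i$. Following~\cite{ABL}, a vector $\xbf$ is \emph{$\sbf$-distributed sparse} if $\|P_i\xbf\|_0\le s_i$ for all $i$. The matrix $\Abf$ has the \emph{partial RIP} (P-RIP) with pattern $\sbf$ and constant $\delta$ if
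\[
(1-\delta)\|\vbf\|_2^2\le\|\Abf\vbf\|_2^2\le(1+\delta)\|\vbf\|_2^2\quad\text{for all $i$ and all $s_i$-sparse }\vbf\in W_i.
\]
We say \emph{order $k$} when all $s_i$ equal $k$. A weaker property will suffice for most of the paper.

\begin{definition}
The matrix $\Abf$ has the \emph{upper P-RIP$(\sbf,\beta)$} if $\|\abf_j\|_2\ge1$ for all $j$, and $\|\Abf\vbf\|_2^2\le\beta\|\vbf\|_2^2$ for all $i$ and all $s_i$-sparse $\vbf\in W_i$.
\end{definition}

Necessarily $1\le\|\abf_j\|_2^2\le\beta$. If $\Abf$ has the P-RIP with constant $\delta$, then $\Abf/\sqrt{1-\delta}$ has the upper P-RIP with $\beta=(1+\delta)/(1-\delta)$.

\subsection{Signal recovery from several sensors}
We now place the result among earlier ones. The sharp theorem of Cai and Zhang~\cite{CZ}, applied in each subspace, raises the threshold $4/\sqrt{41}$ in~\eqref{eq:ABL} to $1/\sqrt2$. It does not change the order of the local sparsity.

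Joint decoding of parallel sensors was analyzed by Chun and Adcock, who showed that the number of measurements per sensor can decrease linearly in $n$. Their sensors are random. The guarantees in~\cite{CA1} concern one fixed signal, and for identical sensors the gain is obtained with specially designed filters and equidistributed signals. The uniform guarantees in~\cite{CA2} concern subgaussian sensors and global sparsity. For identical sensors they contain a coherence factor which, for diagonal filters and canonical sparsity, is at least $n$ and cancels the gain.

Closest to~\eqref{eq:model} is the random mask model of Bahmani and Romberg~\cite{BR}, which is the case $P_i=\mathbf I$. For a fixed sensor with nearly equal column norms they recover all $t$-sparse vectors from $n\gtrsim t\ln N$ masks, and they note that the dependence on the size of the sensor is not ideal. For a sensor with the RIP of order $k\gtrsim L^2$, Theorem~\ref{thm:main} needs only $n\gtrsim t/k+L$. Random column signs on a fixed RIP matrix are also the mechanism of Krahmer and Ward~\cite{KW}. Our bound cannot be obtained by proving the RIP for the stacked matrix, which can fail by a factor $\ln N$ (Remark~\ref{rmk:noRIP}).

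Finally, Tanner constructions~\cite{GLR,BN} also place one inner matrix on overlapping sets of coordinates. They use expansion to find sets on which a sparse vector is lightly loaded. Here the sets are arbitrary, and all of them may be overloaded.

\section{Recovery in redundant fusion frames}\label{sec:theory}

In this section and the next, $\Wcal$ is a coordinate fusion frame, $\Abf$ has the upper P-RIP$(\sbf,\beta)$, $\varepsilon\in(0,1)$, and
\begin{equation}\label{eq:hyp}
K=(10^4\beta)^4,\qquad L=\lceil\ln(nN/\varepsilon)\rceil,\qquad C\ge KL,\qquad\min_is_i\ge KL^2.
\end{equation}
We have not tried to optimize the constants.

\subsection{Null space based results}
The central statement is a null space property for the sum over all subspaces. It need not hold in any single one.

\begin{theorem}\label{thm:nsp}
With probability at least $1-\varepsilon$, the inequality
\begin{equation}\label{eq:nsp}
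\sum_{i=1}^n\|\vbf_{T_i}\|_1\le\frac14\|\vbf\|_\Wcal+24\sqrt{hs}\left(\sum_{i=1}^n\|\Abf\Xi_iP_i\vbf\|_2^2\right)^{1/2}
\end{equation}
holds for all integers $1\le h\le C/K$, all $\vbf\in\Kbb^N$, and all sets $T_i\subset\Omega_i$ with $|T_i|\le hs_i$.
\end{theorem}

Recovery follows by the usual argument, see~\cite[Section 4.3]{FR}.

\begin{theorem}\label{thm:l1}
On the event of Theorem~\ref{thm:nsp}, for all $\xbf$, all data~\eqref{eq:model} and all integers $1\le h\le C/K$, every solution $\widehat\xbf$ of~\eqref{eq:joint} satisfies
\[
C\|\widehat\xbf-\xbf\|_1\le\|\widehat\xbf-\xbf\|_\Wcal\le4\sum_{i=1}^n\sigma_{hs_i}(P_i\xbf)_1+192\sqrt{hs}\,\|\vec\eta\|_2,\qquad\vec\eta=(\eta_i)_{i=1}^n.
\]
In particular, all $\lfloor C/K\rfloor\sbf$-distributed sparse vectors are recovered from noiseless data.
\end{theorem}

\begin{proof}
Let $\vbf=\widehat\xbf-\xbf$, and let $T_i\subset\Omega_i$ carry a best $hs_i$-term approximation of $P_i\xbf$. By the triangle inequality,
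\[
\|\vbf_{\Omega_i\setminus T_i}\|_1\le\|P_i\widehat\xbf\|_1-\|P_i\xbf\|_1+\|\vbf_{T_i}\|_1+2\sigma_{hs_i}(P_i\xbf)_1.
\]
Since $\xbf$ is feasible, $\|\widehat\xbf\|_\Wcal\le\|\xbf\|_\Wcal$ and $\|\Abf\Xi_iP_i\vbf\|_2\le2\eta_i$. Summing over $i$ and using~\eqref{eq:nsp} gives
\[
\|\vbf\|_\Wcal\le2\sum_i\|\vbf_{T_i}\|_1+2\sum_i\sigma_{hs_i}(P_i\xbf)_1\le\frac12\|\vbf\|_\Wcal+96\sqrt{hs}\,\|\vec\eta\|_2+2\sum_i\sigma_{hs_i}(P_i\xbf)_1.\qedhere
\]
\end{proof}

\subsection{P-RIP based recovery}
The lower half of the P-RIP serves to pass from $\ell^1$ to $\ell^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide $\Abf$, the data and the noise levels by $\sqrt{1-\delta}$, and put $\beta=(1+\delta)/(1-\delta)$. Since $s=nk$, Theorem~\ref{thm:l1} gives, for $\vbf=\widehat\xbf-\xbf$,
\begin{equation}\label{eq:l1unif}
C\|\vbf\|_1\le\|\vbf\|_\Wcal\le4\sum_i\sigma_{hk}(P_i\xbf)_1+192\sqrt{hk}\,n\eta.
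\end{equation}
Split any $\wbf\in W_i$ into blocks $\wbf_0,\wbf_1,\dots$ of $k$ entries, in order of decreasing modulus. Then $\sum_{q\ge1}\|\wbf_q\|_2\le\|\wbf\|_1/\sqrt k$, and so
\[
\|\wbf_0\|_2\le\|\Abf\wbf_0\|_2\le\|\Abf\wbf\|_2+\sqrt{\beta/k}\,\|\wbf\|_1.
\]
Thus $\|\wbf\|_2\le\|\Abf\wbf\|_2+2\sqrt{\beta/k}\,\|\wbf\|_1$. Taking $\wbf=\Xi_iP_i\vbf$, we obtain
\[
C\|\vbf\|_2\le\Big\|\sum_iP_i\vbf\Big\|_2\le\sum_i\|P_i\vbf\|_2\le2n\eta+2\sqrt{\beta/k}\,\|\vbf\|_\Wcal.
\]
Inserting~\eqref{eq:l1unif} and undoing the scaling gives~\eqref{eq:main} with $\mathcal C=386\beta$.
\end{proof}

\section{The joint null space property}\label{sec:proof}

This section proves Theorem~\ref{thm:nsp}. A union bound over supports would pay $\ln N$ for each coordinate, which is too much. We first show that columns strongly correlated with a given set of columns are rare, and hence cheap to describe. We then condition on the failure of~\eqref{eq:nsp} and use these descriptions to bound the bias of the signs. The bias turns out to be too small to defeat an approximate dual certificate.

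Several ingredients are borrowed. Describing a set through a small fingerprint goes back to Kleitman and Winston~\cite{KlW}, and Lemma~\ref{lem:few} is a Sudakov-type estimate. Studying a conditioned product measure through relative entropy is Marton's method~\cite{Ma}; see also the bounds on selection bias in~\cite{RZ}. Approximate dual certificates are standard, see for instance~\cite{CP}.

Fix an integer $1\le h\le C/K$ and put $\theta=K^{-1/2}\le1/4$. By~\eqref{eq:hyp},
\begin{equation}\label{eq:par}
h\le\theta^2C,\qquad L\le\theta^2C,\qquad L^2\le\theta^2s_i,\qquad nN\le e^L.
\end{equation}
There are at most $n$ values of $h$, and $ne^{-L}\le\varepsilon$. It therefore suffices to show that~\eqref{eq:nsp} fails for this $h$ with probability less than $e^{-L}$. We may assume $\Kbb=\mathbb C$, because the upper P-RIP of a real matrix extends to complex vectors.

\subsection{Describing correlated columns}
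For $j\in\Omega_i$ and $R\subset\Omega_i$ define
\[
\Gamma_j(R)=\beta^{-2}\sum_{l\in R}|\langle\abf_j,\abf_l\rangle|^2.
\]
If $|R|\le s_i$, the sum is at most $\beta\|\abf_j\|_2^2\le\beta^2$. Splitting a general $R$ into such pieces gives
\begin{equation}\label{eq:Gamma}
\Gamma_j(R)\le\lceil|R|/s_i\rceil.
\end{equation}
Put $t_i=L/(\theta s_i)$, with the convention $t_i/0=\infty$.

\begin{lemma}\label{lem:few}
If $Q\subset\Omega_i$ and $|Q|\le L$, then
$\displaystyle\sum_{j\in\Omega_i}e^{-t_i/\Gamma_j(Q)}\le|Q|\,(1+1/t_i)$.
\end{lemma}

\begin{proof}
We may assume $Q\ne\varnothing$. Let $\gbf$ have independent standard complex Gaussian entries on $Q$ and vanish elsewhere. Set
\[
J=\{j\in\Omega_i:|\langle\Abf\gbf,\abf_j\rangle|^2>\beta^2t_i\}.
\]
The variable $|\langle\Abf\gbf,\abf_j\rangle|^2$ is exponential with mean $\beta^2\Gamma_j(Q)$, so the sum in the lemma equals $\Ebb|J|$. The upper P-RIP, applied to a subset of $J$ and then to $Q$, gives
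\[
\min\{|J|,s_i\}\,\beta^2t_i\le\beta\|\Abf\gbf\|_2^2\le\beta^2\|\gbf\|_2^2.
\]
Hence $|J|\le\|\gbf\|_2^2/t_i$ unless $\|\gbf\|_2^2\ge t_is_i$. We have $t_is_i\ge4L$ and $\Ebb e^{\|\gbf\|_2^2/2}=2^{|Q|}$, so this exception has probability at most $2^Le^{-2L}\le1/N$. Therefore $\Ebb|J|\le|Q|/t_i+1$.
\end{proof}

In the next lemma, $-\ln\pi(U)$ plays the role of a description length. It is essential that $\pi$ does not depend on the sets $R_i$.

\begin{lemma}\label{lem:code}
There are weights $\pi(U)>0$, $U\subset[N]$, with $\sum_U\pi(U)\le1$ and the following property. Let $R_i\subset\Omega_i$ satisfy $|R_i|\le hs_i$, and put $g_j=1+\max_{i\in I_j}\Gamma_j(R_i)$. Then for every $U\subset[N]$,
\[
-\ln\pi(U)\le2+\frac{2\theta}{h}\sum_i|R_i|+12\,\theta C\sum_{j\in U}\frac1{g_j}.
\]
\end{lemma}

\begin{proof}
Call $Q=(Q_1,\dots,Q_n)$ a \emph{fingerprint} if $Q_i\subset\Omega_i$ and $|Q_i|\le L$ for all $i$. Put $|Q|=\sum_i|Q_i|$ and
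\[
\lambda_j(Q)=\min\Big\{L,\ \min_{i\in I_j}\frac{t_i}{\Gamma_j(Q_i)}\Big\},\qquad Z(Q)=\sum_{j=1}^Ne^{-\lambda_j(Q)}.
\]
Summing over all fingerprints, define
\[
\pi(U)=\sum_Q\exp\Big(-1-L|Q|-Z(Q)-\sum_{j\in U}\lambda_j(Q)\Big).
\]
We have $\sum_U\prod_{j\in U}e^{-\lambda_j(Q)}\le e^{Z(Q)}$ and $\sum_Qe^{-L|Q|}\le(1+e^{-L})^{nN}\le e$. Thus $\sum_U\pi(U)\le1$.

Lemma~\ref{lem:few} gives $Z(Q)\le1+\sum_i|Q_i|(1+\theta s_i/L)$, and~\eqref{eq:par} gives $L+1\le\theta s_i/L$. So every fingerprint $Q$ satisfies
\begin{equation}\label{eq:anyQ}
-\ln\pi(U)\le2+\sum_i\frac{2\theta s_i}{L}|Q_i|+\sum_{j\in U}\lambda_j(Q).
\end{equation}

We average this inequality over a random $Q$. Let $d_i=\lceil hs_i/L\rceil\le2hs_i/L$, and split $R_i$ into at most $L$ groups of size at most $d_i$. Independently in each group, put at most one element into $Q_i$, each element being chosen with probability $1/d_i$. Then $\Ebb|Q_i|\le L|R_i|/(hs_i)$, which gives the second term of the claimed bound. It remains to show that $\Ebb\lambda_j(Q)\le12\theta C/g_j$.

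If $g_j\le4$, this follows from $\lambda_j\le L\le\theta^2C$. Otherwise choose $i\in I_j$ with $\Gamma_j(R_i)=g_j-1$. Call a term $\beta^{-2}|\langle\abf_j,\abf_l\rangle|^2$ of this sum \emph{small} if it is at most $1/s_i$. By~\eqref{eq:Gamma}, any $s_i$ or fewer terms add up to at most $1$. Hence fewer than $s_i$ terms are not small, and they add up to at most $1$. The small terms therefore add up to at least $g_j-2\ge g_j/2$.

Let $X\le\Gamma_j(Q_i)$ be the sum of the small terms with $l\in Q_i$. It is a sum of independent variables with values in $[0,1/s_i]$, so
\[
\nu:=\Ebb X\ge\frac{g_j}{2d_i}\ge\frac{g_jL}{4hs_i},\qquad\operatorname{Var}X\le\frac{\nu}{s_i}.
\]
Chebyshev's inequality gives $\Pbb(X<\nu/2)\le4/(s_i\nu)$. Consequently
\[
\Ebb\lambda_j(Q)\le\frac{2t_i}{\nu}+\frac{4L}{s_i\nu}=\frac{L}{s_i\nu}\Big(\frac2\theta+4\Big)\le\frac{12h}{\theta g_j}\le\frac{12\,\theta C}{g_j}.\qedhere
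\]
\end{proof}

\subsection{Describing a violating vector}
Let $\Bcal$ be the set of sign arrays $\xi=(\xi_{ij})_{j\in\Omega_i}$ for which~\eqref{eq:nsp} fails. Suppose, for a contradiction, that $\Pbb(\Bcal)\ge e^{-L}$. \emph{For the rest of this section, $\xi$ is uniformly distributed on $\Bcal$, and $\Ebb$ refers to this distribution.}

For each $\xi\in\Bcal$ fix a violating vector $\vbf$ and sets $T_i$. By continuity and homogeneity, we may assume that $\vbf$ has no zero entry and that $\|\vbf\|_\Wcal=1$. Then
\begin{equation}\label{eq:viol}
\sum_i\|\vbf_{T_i}\|_1>\frac14,\qquad\Big(\sum_i\|\Abf\Xi_iP_i\vbf\|_2^2\Big)^{1/2}\le\frac1{24\sqrt{hs}}.
\end{equation}
Let $\omega_j$ be the integer power of $2$ with $|v_j|\le\omega_j<2|v_j|$. Choose $u_j\in\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}(v_j\overline{u_j})\ge|v_j|/\sqrt2$. Note that
\begin{equation}\label{eq:mass}
\sum_i\sum_{j\in\Omega_i}\omega_j=\sum_jM_j\omega_j\le2,\qquad\sum_j\omega_j\le\frac2C.
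\end{equation}
Rank the coordinates by decreasing $\omega_j$, breaking ties by index. Let $S_i$ consist of the first $\min\{hs_i,|\Omega_i|\}$ elements of $\Omega_i$. If $S_i\ne\Omega_i$, call the last element $p_i$ of $S_i$ its \emph{pivot}. Since $\|\vbf_{T_i}\|_1\le\sum_{j\in S_i}\omega_j\le2\|\vbf_{S_i}\|_1$, we have
\begin{equation}\label{eq:signal}
\operatorname{Re}\sum_i\sum_{j\in S_i}v_j\overline{u_j}>\frac1{8\sqrt2}>\frac1{12}.
\end{equation}

We sort the coordinates into stages. For integers $b\ge-1$ let $c_b=2^{3-b}\theta^2/L$ and
\[
R_i^b=\Big\{l\in S_i:\omega_l\ge\frac{c_b}{4h}\Big\},\qquad g_j^b=1+\max_{i\in I_j}\Gamma_j(R_i^b),\qquad U_b=\{j:\omega_jg_j^b\ge c_b\}.
\]
All three are nondecreasing in $b$, and $1\le g_j^b\le2h$ by~\eqref{eq:Gamma}. In particular,
\begin{equation}\label{eq:floor}
\omega_j\ge\frac{c_b}{2h}=\frac{c_{b-1}}{4h}\qquad\text{for }j\in U_b,\ b\ge0.
\end{equation}

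The set $U_{-1}$ is empty. Indeed, \eqref{eq:mass} gives $|R_i^{-1}|\le8h/(c_{-1}C)\le L/2\le s_i$. Hence $g_j^{-1}\le2$ and $\omega_jg_j^{-1}\le4/C<c_{-1}$. Since $\Bcal$ is finite, there is also a $B$ such that $U_B=[N]$ for every $\xi\in\Bcal$. Sums over $b$ below run from $0$ to $B$.

Let $b(j)$ be the first $b$ with $j\in U_b$, and from now on write $g_j=g_j^{b(j)-1}$. By~\eqref{eq:floor}, $S_i\cap U_b\subset R_i^{b-1}$. Therefore
\begin{equation}\label{eq:stage}
\omega_jg_j<2c_{b(j)},\qquad\Gamma_j(S_i\cap U_{b(j)})\le g_j\quad\text{for all }i\in I_j.
\end{equation}

The \emph{message of stage $b$} consists of
\begin{itemize}
\item the set $U_b$ and the labels $(u_j,\omega_j)$ for $j\in U_b$;
\item the triples $(i,p_i,\omega_{p_i})$ for all $i$ that have a pivot with $\omega_{p_i}\ge c_b/(2h)$.
\end{itemize}
We call the indices $i$ in the second item \emph{announced}. The message determines every set $S_i\cap U_b$. If $i$ is announced, one compares ranks with the pivot. Otherwise $S_i\cap U_b=\Omega_i\cap U_b$, by~\eqref{eq:floor}.

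We assign to the message the length
\[
H_b=-\ln\pi(U_b)+\sum_{j\in U_b}\ln\frac{16h\omega_j}{c_b}+1+\sum_{i\text{ announced}}\Big(L+\ln\frac{4h\omega_{p_i}}{c_b}\Big).
\]

\begin{lemma}\label{lem:length}
For each $b$, the sum of $e^{-H_b}$ over all possible messages of stage $b$ is at most $1$. Moreover, $\sum_bc_bH_b\le106\,\theta$ for every $\xi\in\Bcal$.
\end{lemma}

\begin{proof}
The sum of $c_b/(4h\omega)$ over the powers of two $\omega\ge c_b/(2h)$ is at most $1$. So the weights $c_b/(16h\omega)$ of the possible labels of one coordinate add up to at most $1$. The weights $e^{-L}c_b/(4h\omega)$ of all possible triples also add up to at most $1$. The products of the latter, summed over all finite sets of triples, thus add up to at most $e$. Together with $\sum_U\pi(U)\le1$, this proves the first claim.

For the second claim, apply Lemma~\ref{lem:code} to $U_b$ and the sets $R_i^b$. The constant terms contribute $3\sum_bc_b\le48\theta^2$. An element $l\in S_i$ belongs to $R_i^b$ only if $c_b\le4h\omega_l$. Hence, by~\eqref{eq:mass},
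\[
\frac{2\theta}h\sum_bc_b\sum_i|R_i^b|\le\frac{2\theta}h\sum_i\sum_{l\in S_i}8h\omega_l\le32\,\theta.
\]
Since $g_j^b$ is nondecreasing in $b$ and $j\in U_{b(j)}$,
\[
12\theta C\sum_j\sum_{b\ge b(j)}\frac{c_b}{g_j^b}\le12\theta C\sum_j\frac{2c_{b(j)}}{g_j^{b(j)}}\le24\theta C\sum_j\omega_j\le48\,\theta.
\]
The function $x\ln(8/x)$ increases on $(0,1]$, so for every $y>0$,
\[
\sum_{b:\,c_b\le y}c_b\ln\frac{8y}{c_b}\le y\sum_{q\ge0}2^{-q}(3+q)\ln2\le6y.
\]
With $y=2h\omega_j$, the labels contribute at most $12h\sum_j\omega_j\le24\theta^2$. With $y=2h\omega_{p_i}$, the pivot $p_i$ contributes at most $2yL+6y\le16hL\omega_{p_i}$. Since $hs_i\omega_{p_i}\le\sum_{l\in S_i}\omega_l$, all pivots together contribute at most $32L/\min_is_i\le32\theta^2$. The total is at most $80\theta+104\theta^2\le106\theta$.
\end{proof}

\subsection{The bias of the signs}
We reveal information in the following order. For $b=0,1,\dots,B$, first reveal the message of stage $b$. Then go through $j\in U_b\setminus U_{b-1}$ by increasing index, and for each such $j$ reveal the signs $\xi_{ij}$, $i\in I_j$, one at a time by increasing $i$. The past always determines which item comes next. Write $l\lhd j$ if coordinate $l$ is treated strictly before coordinate $j$.

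Let $\mu_{ij}$ be the conditional expectation of $\xi_{ij}$ given everything revealed before it. Put
\[
\zeta_{ij}=\xi_{ij}-\mu_{ij},\qquad\mu_j=(\mu_{ij})_{i\in I_j}.
\]
In the order of revelation, the $\zeta_{ij}$ are martingale differences. Conditionally on the past, each lies in an interval of length $2$ and has variance at most $1$. Before the first sign of coordinate $j$ is revealed, we already know $u_j$, $\omega_j$, and the indices $i$ for which $j\in S_i$.

\begin{lemma}\label{lem:bias}
We have $\Ebb\sum_j\omega_jg_j\|\mu_j\|_2^2\le900\,\theta$.
\end{lemma}

\begin{proof}
Consider the transcript of everything revealed up to the end of stage $b$. Any value of it prescribes $\sum_{j\in U_b}M_j$ signs. Since $\Pbb(\Bcal)\ge e^{-L}$, that value has probability at most $e^L\prod_{j\in U_b}2^{-M_j}$. By the chain rule, the same probability equals
\[
\prod_{b'\le b}q_{b'}\ \prod_{j\in U_b}\prod_{i\in I_j}\frac{1+\mu_{ij}\xi_{ij}}2,
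\]
where $q_{b'}$ is the conditional probability of the message of stage $b'$ given its past. Therefore
\[
\sum_{j\in U_b}\sum_{i\in I_j}\ln(1+\mu_{ij}\xi_{ij})\le L-\sum_{b'\le b}\ln q_{b'}.
\]

We take expectations. Gibbs' inequality and the first part of Lemma~\ref{lem:length} give $\Ebb[-\ln q_{b'}]\le\Ebb H_{b'}$. Whether $j\in U_b$ is known before $\xi_{ij}$ is revealed. The conditional expectation of $\ln(1+\mu_{ij}\xi_{ij})$ is the relative entropy of a sign of mean $\mu_{ij}$ with respect to a uniform sign. By Pinsker's inequality it is at least $\mu_{ij}^2/2$. Thus
\[
\frac12\,\Ebb\sum_{j\in U_b}\|\mu_j\|_2^2\le L+\sum_{b'\le b}\Ebb H_{b'}.
\]
Multiply by $c_b$ and sum over $b$. Since $\sum_{b\ge b'}c_b\le2c_{b'}$, Lemma~\ref{lem:length} yields
\[
\frac12\,\Ebb\sum_jc_{b(j)}\|\mu_j\|_2^2\le2c_0L+212\,\theta\le216\,\theta.
\]
The claim now follows from the first inequality in~\eqref{eq:stage}.
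\end{proof}

The bias at coordinate $j$ will be paired with the contributions of earlier coordinates. Define
\[
\gamma_{jl}=\frac{\overline{u_l}\,\langle\abf_j,\abf_l\rangle}{\|\abf_l\|_2^2},\qquad F_{ij}=\sum_{l\in S_i,\ l\lhd j}\gamma_{jl}\zeta_{il},\qquad F_j=(F_{ij})_{i\in I_j}.
\]
By~\eqref{eq:stage} and~\eqref{eq:Gamma}, every $i\in I_j$ satisfies
\begin{equation}\label{eq:var}
\sum_{l\in S_i,\ l\lhd j}|\gamma_{jl}|^2\le\beta^2g_j,\qquad\sum_{l\in S_i}|\gamma_{jl}|^2\le\beta^2h.
\end{equation}

\begin{lemma}\label{lem:V}
The variable $V=\max_j\|F_j\|_2^2/(\beta^2g_jM_j)$ satisfies $\Ebb V\le32$.
\end{lemma}

\begin{proof}
Fix $j$ and an integer $1\le g\le2h$, and let $\fbf$ be the real or the imaginary part of $F_j$. For a fixed $\zbf\in\Rbb^{I_j}$, the variable $\langle\zbf,\fbf\rangle$ is a linear combination of the $\zeta_{il}$. The coefficient of $\zeta_{il}$ is known before $\xi_{il}$ is revealed. By~\eqref{eq:var}, the squares of the coefficients add up to at most $\beta^2g_j\|\zbf\|_2^2$. Hoeffding's lemma and the associated exponential supermartingale give
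\[
\Ebb\big[e^{\langle\zbf,\fbf\rangle}\mathbf 1_{\{g_j\le g\}}\big]\le e^{\beta^2g\|\zbf\|_2^2/2}.
\]
Integrating over $\zbf$ with independent centered Gaussian entries of variance $1/(2\beta^2g)$, we get
\[
\Ebb\big[e^{\|\fbf\|_2^2/(4\beta^2g)}\mathbf 1_{\{g_j\le g\}}\big]\le2^{M_j/2}\le e^{M_j}.
\]

Let $X$ be the maximum of $0$ and of $\|\fbf\|_2^2/(4\beta^2g)-M_j$ over all choices of $j,g,\fbf$ with $g_j\le g$. Then $\Ebb e^X\le1+4hN\le nN\le e^L$, so $\Ebb X\le L\le C$. Choosing $g=\lceil g_j\rceil\le2g_j$ gives $\|F_j\|_2^2\le16\beta^2g_j(M_j+X)$. Hence $V\le16(1+X/C)$.
\end{proof}

\subsection{The dual certificate}
We build the certificate from the centered signs $\zeta_{il}$.

\begin{proof}[Proof of Theorem~\ref{thm:nsp}]
Put
\[
Y_i=\sum_{l\in S_i}u_l\zeta_{il}\frac{\abf_l}{\|\abf_l\|_2^2},\qquad\Lambda=\sum_i\langle\Abf\Xi_iP_i\vbf,Y_i\rangle.
\]
Martingale differences are orthogonal, so $\Ebb\|Y_i\|_2^2\le hs_i$. The Cauchy--Schwarz inequality and~\eqref{eq:viol} then give
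\begin{equation}\label{eq:small}
\Ebb|\Lambda|\le\frac1{24}.
\end{equation}

On the other hand, $\Lambda=\sum_jv_j\sum_{i\in I_j}\xi_{ij}\sum_{l\in S_i}\gamma_{jl}\zeta_{il}$. We separate the terms $l\lhd j$, $l=j$ and $j\lhd l$. Using $\gamma_{jj}=\overline{u_j}$, $\xi_{ij}=\mu_{ij}+\zeta_{ij}$ and $\xi_{ij}\zeta_{ij}=1-\xi_{ij}\mu_{ij}$, we find
\begin{equation}\label{eq:split}
\Lambda=\sum_i\sum_{j\in S_i}v_j\overline{u_j}+\sum_jv_j(\Delta_j+\Delta_j'),
\end{equation}
where
\begin{align*}
\Delta_j&=\sum_{i\in I_j}\mu_{ij}\big(F_{ij}-\overline{u_j}\,\xi_{ij}\mathbf 1_{\{j\in S_i\}}\big),\\
\Delta_j'&=\sum_{i\in I_j}F_{ij}\zeta_{ij}+\sum_{i\in I_j}\ \sum_{l\in S_i,\ j\lhd l}\xi_{ij}\gamma_{jl}\zeta_{il}.
\end{align*}

The first error term satisfies
\[
|\Delta_j|\le\|\mu_j\|_2\big(\|F_j\|_2+\sqrt{M_j}\big)\le\beta(1+\sqrt V)\sqrt{g_jM_j}\,\|\mu_j\|_2.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:mass}, and Lemmas~\ref{lem:bias} and~\ref{lem:V},
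\[
\Ebb\sum_j\omega_j|\Delta_j|\le\beta\Big(\Ebb\sum_j\omega_jg_j\|\mu_j\|_2^2\Big)^{1/2}\Big(2\,\Ebb(1+\sqrt V)^2\Big)^{1/2}\le300\,\beta\sqrt\theta.
\]

For the second error term, condition on everything revealed before the first sign of coordinate $j$. This fixes $\omega_j$ and $F_j$. The variable $\Delta_j'$ is a combination of later martingale differences, each with a coefficient known before that difference is revealed. By~\eqref{eq:var}, its conditional second moment is at most $\|F_j\|_2^2+\beta^2hM_j$. Since $g_j\le2h$ and $h\le\theta^2M_j$, this quantity is at most $\beta^2\theta^2M_j^2(2V+1)$. Therefore
\[
\Ebb\sum_j\omega_j|\Delta_j'|\le\Ebb\sum_j\omega_j\big(\|F_j\|_2^2+\beta^2hM_j\big)^{1/2}\le2\beta\theta\,\Ebb\sqrt{2V+1}\le20\,\beta\sqrt\theta.
\]

Recall that $|v_j|\le\omega_j$ and $\beta\sqrt\theta=10^{-4}$. Now~\eqref{eq:signal} and~\eqref{eq:split} give
\[
\Ebb\operatorname{Re}\Lambda\ge\frac1{12}-\frac{320}{10^4}>\frac1{24},
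\]
which contradicts~\eqref{eq:small}. Hence $\Pbb(\Bcal)<e^{-L}$.
\end{proof}

\section{Examples and applications}\label{sec:examples}

\subsection{Projections without modulation}\label{sec:proj}
The signs need not be implemented physically. Split each $\Omega_i$ at random into the two sets $\{j\in\Omega_i:\xi_{ij}=\pm1\}$. This gives a fusion frame of $2n$ subspaces with the same frame operator. The difference of the two unmodulated readings is $\Abf\Xi_iP_i\xbf$, so our theorems apply with the two noise levels added.

For projections with random supports, also considered in~\cite[Section 3.1]{ABL}, the acquisition need not be changed at all.

\begin{corollary}
Let $K$ and $L$ be as in~\eqref{eq:hyp}, and let $k\ge KL^2$. Suppose that $\|\abf_j\|_2\ge1$ for all $j$ and $\|\Abf\vbf\|_2^2\le\beta\|\vbf\|_2^2$ for all $k$-sparse $\vbf$. Let $\Theta_1,\dots,\Theta_{2n}$ contain each coordinate independently with probability $p\le1/2$, where $pn\ge2KL$. With probability at least $1-2\varepsilon$, every $\xbf$ with at most $pnk/(8K)$ nonzero entries in each $\Theta_i$ is recovered from $(\Abf\xbf_{\Theta_i})_{i\le2n}$ by a program of the form~\eqref{eq:joint}.
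\end{corollary}

\begin{proof}
Let $\Omega_i$ be the symmetric difference of $\Theta_{2i-1}$ and $\Theta_{2i}$. Then
\[
\Abf\xbf_{\Theta_{2i-1}}-\Abf\xbf_{\Theta_{2i}}=\Abf\Xi_iP_i\xbf,
\]
with signs that are independent and uniform conditionally on the sets $\Omega_i$. Each $M_j$ is binomial with mean at least $pn$. By Chernoff's bound, $C\ge pn/2$ except with probability $Ne^{-pn/8}\le\varepsilon$. Apply Theorem~\ref{thm:l1} with $h=\lfloor pn/(2K)\rfloor\ge pn/(4K)$.
\end{proof}

\subsection{Number of measurements per sensor}
We recall~\cite[Theorem 9.2]{FR}: a normalized $m\times r$ subgaussian matrix has the RIP of order $k\le r$ with constant $1/2$, with probability at least $1-\varepsilon$, if $m\gtrsim k\ln(er/k)+\ln(2/\varepsilon)$. The implied constant depends only on the subgaussian parameters.

\begin{corollary}\label{cor:sub}
Let $\Wcal$ be a coordinate fusion frame with $|\Omega_i|\le r$ and $C\ge KL$, where $K$ and $L$ are as in~\eqref{eq:hyp} with $\beta=3$. Let $\Abf$ be a normalized subgaussian matrix, independent of the signs, with
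\[
m\gtrsim\Big(\frac tC+L^2\Big)\ln(er).
\]
With probability at least $1-2\varepsilon$, the program~\eqref{eq:joint} recovers every $\xbf$ with $\max_i\|P_i\xbf\|_0\le t$ from noiseless data.
\end{corollary}

\begin{proof}
Take $h=\lfloor C/K\rfloor$ and $k=\lceil\max\{t/h,KL^2\}\rceil$. Apply the recalled theorem on each $\Omega_i$, with order $\min\{k,|\Omega_i|\}$ and failure probability $\varepsilon/n$. Then apply Theorem~\ref{thm:main}.
\end{proof}

The corresponding requirement in~\cite{ABL} is $m\gtrsim t\ln(eN/t)$. The next result shows that Corollary~\ref{cor:sub} is optimal up to a constant when $CL^2\le t\le\sqrt r$, for every tight coordinate frame with equal ranks. Hence the gain of order $C$ in Theorem~\ref{thm:main} cannot be improved. The proof adapts the volumetric argument of~\cite{FPRU}.

\begin{proposition}\label{prop:lower}
Suppose that $M_j=C$ for all $j$ and $|\Omega_i|=r$ for all $i$. Let $t$ be an integer with $\max\{12,2\log_2(2n)\}\le t\le r$, and let $\Abf_1,\dots,\Abf_n\in\Rbb^{m\times N}$ be arbitrary. Assume that every $\xbf\in\Rbb^N$ with $\max_i\|P_i\xbf\|_0\le t$ minimizes $\|\zbf\|_\Wcal=C\|\zbf\|_1$ subject to $\Abf_iP_i\zbf=\Abf_iP_i\xbf$ for all $i$. Then
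\[
m\ge\frac{t}{96\,C}\ln\frac{3r}t.
\]
\end{proposition}

\begin{proof}
Let $q=\lfloor tN/(12r)\rfloor\ge1$. Since $nr=CN$, we have $q\ge tn/(24C)$. A uniformly random $q$-subset $T$ of $[N]$ meets a fixed set of size $a$ in at least $d$ points with probability at most $\binom qd(a/N)^d$.

For $a=r$ and $d=\lceil t/2\rceil$, this is at most $(e/6)^d\le1/(2n)$. So at least half of all $q$-subsets satisfy $|T\cap\Omega_i|<t/2$ for every $i$; call them \emph{good}. For $a=q$ and $d=\lceil q/2\rceil$, it is at most $(4q/N)^{q/2}\le(t/(3r))^{q/2}$. A maximal family of good sets with pairwise intersections smaller than $q/2$ therefore has at least $\frac12(3r/t)^{q/2}$ members.

Consider the quotient of $(\Rbb^N,\|\cdot\|_1)$ by the common kernel of the maps $\Abf_iP_i$. Its dimension is at most $nm$. By assumption, the vectors $\mathbf 1_T/q$ from our family and their differences keep their $\ell^1$ norms in this quotient. They are thus unit vectors at mutual distance greater than $1$, and comparing volumes shows that there are at most $3^{nm}$ of them. Hence $\frac q2\ln(3r/t)\le nm\ln3+\ln2\le2nm$.
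\end{proof}

\begin{remark}
Neither the modulation nor the logarithmic redundancy can be dropped from Theorem~\ref{thm:main}. Take $\Kbb=\Rbb$ and $\Omega_i=[N]$. Without modulation, all sensors return the same data. With modulation but $C=n\le\frac12\log_2N$, at least $\sqrt N$ coordinates share the same sign pattern. On vectors supported there, each sensor returns $\pm\Abf\xbf$. Proposition~\ref{prop:lower} for a single sensor then requires $m\ge t\ln(N)/384$ for $12\le t\le N^{1/4}$, so the $n$ sensors gain only a constant factor.
\end{remark}

\begin{remark}\label{rmk:noRIP}
The stacked matrix need not have the RIP at the sparsity that we recover. Take $\Omega_i=[N]$ and append the row $k^{-1/2}(1,\dots,1)$ to $\Abf$, which raises $\beta$ by at most $1$. Let $d=\lfloor\frac12\log_2N\rfloor\le n$. Whatever the signs are, at least $\sqrt N$ coordinates share the same pattern in the first $d$ sensors. A unit vector $\vbf$ that is constant on $t\le\sqrt N$ of them and zero elsewhere satisfies
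\[
\frac1n\sum_i\|\Abf\Xi_i\vbf\|_2^2\ge\frac{dt}{nk}.
\]
A canonical basis vector gives at most $\beta+1$. When $t\asymp nk$, the ratio of these two values grows at least like $\ln N$.
\end{remark}

\section{Conclusion}
With random modulation and joint decoding, the redundancy of a coordinate fusion frame multiplies the local sparsity that a fixed sensor can handle. The gain is linear in the lower frame bound, holds for all signals at once, and has the optimal order.

Several questions remain. We have not treated non-coordinate subspaces. We do not know whether the condition $s_i\gtrsim L^2$ can be relaxed to $s_i\gtrsim L$, and we do not claim that the factor $\sqrt h$ in the $\ell^2$ noise term is sharp. The constant $K$ is also far too large for numerical use, so the practical size of the gain is still to be determined.

\end{document}
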